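# The limits of unbiased Markov chain Monte Carlo with heavy-tailed likelihood estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Middleton, Deligiannidis, Doucet and Jacob showed that unbiased estimators built from coupled Markov chains can approach the efficiency of ordinary MCMC under a polynomial drift condition with exponent above $5/6$. We show that, for bounded test functions and lag one, the exact threshold is $2/3$.

The obstruction arises in random walk pseudo-marginal samplers whose likelihood noise has a regularly varying tail of index $b>2$, under regularity conditions on the target and the initial distribution. Take a tail of order $x^{-b}$, a bounded non-constant function of the parameter, a run length $m$, and a lag $L$ no longer than the averaging window. The variance is then at least of order $m^{2-b}/L$ under every co-adapted coupling, even with an arbitrary control variate computed from the first $m$ steps.

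For the standard coupling, with a burn-in proportional to $m$ and $L=o(m)$, we show that this is the order of the excess variance, and we find its constant when $L\to\infty$. If $2<b<3$, serial efficiency is recovered exactly when $L\gg m^{3-b}$. For lags of smaller order, the usual confidence interval based on $R$ independent unbiased estimators has coverage tending to zero throughout the range $m^{2b-3}\ll R\ll m^b/L$, unless an explicit linear functional of the test function vanishes.

## 1 Introduction

### 1.1 Context

Glynn and Rhee (2014) and Jacob, O'Leary and Atchadé (2020) remove the initialization bias of MCMC by running a delayed copy of the chain until the two copies meet. Independent replicates can then be averaged across processors and reported with a textbook confidence interval. Middleton, Deligiannidis, Doucet and Jacob (2020), called MDDJ below, extended the method to pseudo-marginal samplers, which are often only polynomially ergodic. Their Proposition 1 yields an efficiency close to that of the serial algorithm when the drift exponent exceeds $5/6$ and a moment condition holds. They leave open how far this exponent can be lowered.

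Douc, Jacob, Lee and Vats (2022) later obtained moment bounds under polynomial conditions on the meeting time. They also proved a central limit theorem for a single long run, with the same asymptotic variance as ordinary MCMC; see Atchadé and Jacob (2024, Section 2.5). Our examples satisfy the hypotheses of that limit theorem, and show that those hypotheses do not imply equivalence of the variances.

Longer lags were introduced by Biswas, Jacob and Vanetti (2019) and recommended for variance reduction by Vanetti and Doucet (2020). Papp and Power (2026a) give sharp efficiency bounds for contractive couplings, which concern geometrically ergodic chains. Papp and Power (2026b) study the large-lag limit, and observe that the sample variance is too optimistic when long meeting times go unobserved. Theorem 4 below identifies a regime in which this effect destroys coverage.

Long rejection runs are a familiar cause of slow convergence in pseudo-marginal methods (Andrieu and Vihola, 2015; Andrieu, Lee, Power and Wang, 2023). Sherlock (2024) relates the asymptotic variance of the serial algorithm to the second moment of the noise. For independent proposals, Deligiannidis, Jacob, Khribch and Wang (2024) bound meeting times through rejection probabilities and prove efficiency as the number of particles grows. Here the sampler is fixed and the run length grows. We know of no earlier lower bound on the variance in this polynomial regime.

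We first lower the sufficient drift exponent to $2/3$ (Theorem 1) and show that no co-adapted coupling can go further (Theorem 2). For the standard coupling, we then compute the bias of the serial average and the variance of the unbiased estimator (Theorem 3). These give the coverage of confidence intervals (Theorem 4).

The mechanism is an instance of the "one big jump" principle for heavy tails. During the $L$ steps that the leading chain makes alone, it accepts a likelihood estimate too large by a factor of order $m$ with probability about $Lm^{-b}$. It then stays put for about $m$ steps, which produces a bias correction of order $m/L$. The proofs show that the second chain cannot offset this event and that, under the standard coupling with a growing lag, nothing else contributes at the same order.

### 1.2 Unbiased estimators from lagged chains

Let $P$ be a Markov kernel on a Polish space, with invariant probability $\pi$. Fix a lag $L\ge1$ and run $Z_0,\dots,Z_L$ with kernel $P$ from an initial distribution $\pi_0$. Put $X_0=Z_L$ and draw $Y_0\sim\pi_0$ independently. Let $(X_t,Y_t)$ evolve under a coupling $\bar P$ of $P$ with itself that keeps equal states equal. Write $Z_{L+t}=X_t$ and $\tau=\inf\{t\ge0:X_t=Y_t\}$.

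For $0\le k\le m$ and $M=m-k+1$, the estimator of $\pi(h)$ is $H=\mathrm{MCMC}+\mathrm{BC}$, where

$$
\mathrm{MCMC}=\frac1M\sum_{l=k}^m h(Z_l),\qquad \mathrm{BC}=\sum_{t<\tau}v_t\{h(X_t)-h(Y_t)\},
$$

and $Mv_t$ is the number of integers $l\in[k,m]$ with $l\le t$ and $l\equiv t \pmod L$. For $L=1$ this is the estimator $H_{k:m}$ of MDDJ. The weights vanish for $t<k$, any $L$ consecutive weights with indices at least $m$ sum to one, and

$$
\left|v_t-\frac{\min\{M,(t-k+1)_+\}}{LM}\right|\le\frac1M. \tag{1}
$$

Counting a coupled step as two units, the cost is $L+2\tau+(m-L-\tau)_+$. It lies in $[m,m+2\tau]$ when $L\le m$. The inefficiency $\mathrm{IF}[H]$ is the expected cost multiplied by the variance $\mathbb V[H]$. With $\bar h=h-\pi(h)$, its serial counterpart is $(m/M)\sigma^2$, where

$$
\sigma^2=\pi(\bar h^2)+2\sum_{t\ge1}\pi(\bar h\,P^t\bar h).
$$

Throughout, $c$ and $K$ are positive constants that may change between occurrences. They never depend on $k$, $m$ or $L$.

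### 1.3 Efficiency under polynomial drift

We use the drift and meeting conditions of MDDJ, together with a bounded initial density.

**Assumption 1.** There are a finite function $V\ge1$, a set $C$, an exponent $\alpha\in(0,1)$, an integer $n_0\geq1$ and constants $c_V,K_V,\epsilon_0>0$ such that

$$
PV\le V-c_VV^\alpha+K_V\mathbf 1_C,\qquad \inf_{C^c}c_VV^\alpha>K_V,\qquad \inf_{x,y\in C}\mathbb P_{x,y}(\tau\le n_0)\ge\epsilon_0 .
$$

Moreover $\pi_0(V)<\infty$ and $\pi_0\le K_0\pi$ for some $K_0<\infty$. We write $\kappa=1/(1-\alpha)$.

**Theorem 1.** Let Assumption 1 hold. Suppose that $|h|\le KV^{a/\kappa}$, where $a\ge0$ and $s:=\kappa-2a\ge2$. Then $H$ is unbiased and has finite variance and finite expected cost. For fixed $\lambda_0<1$, all $k\le\lambda_0m$ and all $1\le L\le m$,

$$
\mathbb E[\mathrm{BC}^2]\le K\,\frac{m^{2-\min(s,3)}}{L}. \tag{2}
$$

In this range of parameters, $\mathrm{IF}[H]=(m/M)\sigma^2+o(1)$ as $m\to\infty$, provided that either $s\ge3$ or $Lm^{s-3}\to\infty$.

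The proof is in Appendix A.2. For bounded $h$ we have $s=\kappa$, so lag one suffices as soon as $\alpha\ge2/3$. The next section shows that this is the limit.

## 2 Limits of unbiased pseudo-marginal MCMC

### 2.1 Pseudo-marginal Metropolis–Hastings with heavy-tailed noise

Let $p$ be a posterior density on $\Theta\subseteq\mathbb R^d$, extended by zero. At parameter $\theta$, the ratio of the estimated likelihood to the true one is a random variable $W>0$ with mean one and law $g_\theta$. The chain has states $z=(\theta,w)$ and invariant law $\pi(d\theta,dw)=p(\theta)\,d\theta\,w\,g_\theta(dw)$. It proposes $\theta'\sim q(\cdot-\theta)$ and $w'\sim g_{\theta'}$, and accepts with probability $\min\{1,p(\theta')w'/(p(\theta)w)\}$. Proposals outside $\Theta$ are rejected.

By the *standard coupling* we mean Algorithm 3 of MDDJ. It couples the proposed parameters maximally, shares $w'$ when they agree, and uses one uniform variable for both acceptance decisions.

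**Assumption 2.** The density $q$ is symmetric, bounded, and bounded away from zero on compact sets. One of the following holds.

(a) $\Theta=\mathbb R^d$, the density $p$ is positive and continuously differentiable, and

$$
\lim_{|\theta|\to\infty}\frac{\theta}{|\theta|}\cdot\nabla\log p(\theta)=-\infty,\qquad \limsup_{|\theta|\to\infty}\frac{\theta}{|\theta|}\cdot\frac{\nabla p(\theta)}{|\nabla p(\theta)|}<0 .
$$

In addition, $\sup_\theta\int w^{-a'}g_\theta(dw)<\infty$ for some $a'>0$.

(b) $\Theta$ is compact, and $p$ is bounded away from zero and infinity on $\Theta$.

Case (a) is the setting of the theory in MDDJ. Case (b) covers their Beta-Bernoulli example.

**Assumption 3.** There is a non-increasing function $F>0$, equal to one on $(0,1]$ and regularly varying with index $-b$ for some $b>2$, such that

$$
\sup_\theta g_\theta(w>x)\le KF(x),\qquad \lim_{x\to\infty}\frac{g_\theta(w>x)}{F(x)}=\ell(\theta)>0\quad\text{for every }\theta\in\Theta .
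$$

Moreover $\pi_0\le K_0\pi$ and $\pi_0(w>x)\le KF(x)$.

The following variant of Proposition 2 of MDDJ is checked in Appendix A.3.

**Proposition 1.** Under Assumptions 2 and 3, for every $\kappa\in(1,b)$ the standard coupling satisfies Assumption 1 with $\alpha=1-1/\kappa$. One can take $(w\vee1)^\kappa\le V\le\zeta\cdot(w\vee1)^\kappa$ for a function $\zeta$ with $\pi(\zeta^{16})<\infty$.

In particular, for bounded $h$ the estimator is unbiased with finite variance, and the serial average satisfies a central limit theorem (Lemma 2).

### 2.2 A lower bound for every co-adapted coupling

Keep the initialization of Section 1.2. We call a joint law of $(X,Y)$ *admissible* if it has the following properties.

- Each of $X$ and $Y$ is Markov with kernel $P$ relative to a common filtration $(\mathcal F_t)$, and $Z_0,\dots,Z_L$ are $\mathcal F_0$-measurable.
- The chains meet almost surely and then stay together.
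- $\mathbb E\sum_t|h(X_t)-h(Y_t)|<\infty$. For bounded $h$, this follows from $\mathbb E[\tau]<\infty$.

An admissible coupling may use the whole past. It may also depend on $k$, $m$, $L$, $h$ and the exact target.

**Theorem 2.** Let Assumptions 2 and 3 hold. Suppose that either

- $a=0$, and $h$ is a bounded function of $\theta$ that is not almost everywhere constant; or
- $0<a<b/2-1$, and $h=(w\vee1)^a$.

Then there are $c>0$ and $m_0$ with the following property. For all $m\ge m_0$, $0\le k\le m$ and $1\le L\le M$, every admissible coupling, and every integrable $\mathcal F_m$-measurable $\xi$,

$$
\mathbb V[H+\xi]\ge c\,\frac{m^{2+2a}F(m)}{L}.
$$

The proof is in Appendix A.4. The term $\xi$ covers all control variates computed from the first $m$ coupled steps. At lag one it also covers any reweighting of the estimators $H_{l:l}$, $l\le m$, since their differences are $\mathcal F_m$-measurable.

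**Corollary 1.** For every $\alpha\in(0,2/3)$ there are a sampler and a coupling satisfying Assumption 1, and a bounded $h$, such that $H$ has finite variance and $\sigma^2<\infty$, but at lag one

$$
\inf \mathrm{IF}[H]\to\infty\qquad(m\to\infty).
$$

The infimum is over all $k\le m$ and all admissible couplings. Also, for every $\kappa$ and $a\ge0$ with $2\le\kappa-2a<3$, the exponent of $m$ in (2) cannot be lowered.

*Proof.* Use the sampler of Section 3.1, for which $F(x)=x^{-b}$ on $[1,\infty)$, together with Proposition 1. For the first claim take $\max(2,\kappa)<b<3$; Theorem 2 gives $\mathrm{IF}[H]\ge cm^{3-b}$. For the second take $b=\kappa+\eta$ with $\eta>0$, and $\xi=-\mathrm{MCMC}$; this gives $\mathbb E[\mathrm{BC}^2]\ge cm^{2-s-\eta}/L$. ∎

### 2.3 Exact asymptotics and the required lag

In the rest of Section 2, $h$ is a bounded function of $\theta$ that is not almost everywhere constant, and

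$$
m\to\infty,\qquad k/m\to\lambda\in(0,1),\qquad L/m\to0. \tag{3}
$$

Let $\tilde p=q*p$, and define

$$
\mu(d\theta)=\Gamma(b+1)\,\ell(\theta)\,p(\theta)^b\,\tilde p(\theta)^{1-b}\,d\theta .
$$

This finite measure describes where long rejection runs occur. Define also

$$
\psi(x)=\int_0^x\min\left\{1,\frac{(y-\lambda)_+}{1-\lambda}\right\}dy,\qquad I_j=b\int_0^\infty\psi(x)^jx^{-b-1}dx\quad(j=1,2).
$$

**Theorem 3.** Let Assumptions 2 and 3 and condition (3) hold.

(i) The bias of the serial average is

$$
\mathbb E[\mathrm{MCMC}]-\pi(h)=-mF(m)\{I_1\mu(\bar h)+o(1)\}.
$$

(ii) Under the standard coupling,

$$
\mathbb V[H]\sim\frac{\sigma^2}{M}+\Lambda_m\frac{m^2F(m)}{L},
$$

where $\Lambda_m$ is bounded away from zero and infinity. If $L\to\infty$, then $\Lambda_m\to I_2\mu(\bar h^2)$.

(iii) If $L\to\infty$, then under every sequence of admissible couplings,

$$
\mathbb V[H]\ge\{I_2\mu(\bar h^2)-o(1)\}\frac{m^2F(m)}{L}.
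$$

The proof is in Appendices A.5 and A.6. By (ii), the standard coupling satisfies

$$
\mathrm{IF}[H]\to\frac{\sigma^2}{1-\lambda}\quad\Longleftrightarrow\quad\frac{m^3F(m)}{L}\to0. \tag{4}
$$

A tail index above two thus suffices for the serial algorithm, while efficient debiasing at lag one needs $F(x)=o(x^{-3})$. When $1\ll L\ll m^3F(m)$, part (iii) shows that the standard coupling already has the smallest possible variance to first order.

### 2.4 Coverage of confidence intervals

Generate $R=R_m\to\infty$ independent copies of $H$ with the standard coupling. Let $\bar H$ and $\hat\sigma$ be their sample mean and standard deviation. For fixed $z>0$, the usual interval is $\bar H\pm z\hat\sigma/\sqrt R$. Its nominal level is $2\Phi(z)-1$, where $\Phi$ is the standard Normal distribution function. Put

$$
R_-=\frac1{m^3F(m)^2},\qquad R_+=\frac1{LF(m)} .
$$

**Theorem 4.** Let Assumptions 2 and 3 and condition (3) hold.

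(i) If $R/R_-\to0$ or $R/R_+\to\infty$, the probability that the interval contains $\pi(h)$ tends to the nominal level.

(ii) If $R/R_-\to\infty$, $R/R_+\to0$ and $\mu(\bar h)\ne0$, this probability tends to zero.

The proof is in Appendix A.7. Beyond $R_-$ replicates, the burn-in bias exceeds the standard error of the serial averages. Below $R_+$ replicates, every pair of chains is likely to meet within $k$ steps, so no correction is applied. In between, the interval is too narrow and is centred at the wrong value, although every meeting time looks satisfactory.

The ratio $R_+/R_-$ equals $m^3F(m)/L$, the quantity in (4). If it diverges, the range in (ii) is non-empty. If it tends to zero, the interval is asymptotically valid for every sequence $R\to\infty$; to see this, apply (i) separately to the indices with $R\le(R_-R_+)^{1/2}$ and to the rest.

## 3 Examples

### 3.1 A Normal target with Pareto noise

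Take $p=q=\mathcal N(0,I_d)$, and let $\mathbb P(W>x)=\{(1-1/b)/x\}^b$ for $x\ge1-1/b$. Draw the initial parameter uniformly from a cube, and the initial weight from the law of $W$. Assumptions 2(a) and 3 hold with $F(x)=\min(1,x^{-b})$.

Here $\tilde p=\mathcal N(0,2I_d)$, so $\mu$ is proportional to $\mathcal N(0,2I_d/(b+1))$. Hence $\mu(\bar h)>0$ for $h=\mathbf 1\{|\theta|\le1\}$.

For instance, let $b=5/2$ and use the standard coupling under (3). At lag one the inefficiency is of order $\sqrt m$, and coverage tends to zero for $m^2\ll R\ll m^{5/2}$. Both failures disappear when $L\gg\sqrt m$.

### 3.2 The Beta-Bernoulli model

Section 3.2 of MDDJ considers $n_y$ Bernoulli observations with independent $\mathrm{Beta}(\alpha_0,\theta)$ success probabilities. The shape $\alpha_0$ is fixed, and $\theta$ has a uniform prior on a compact interval in $(0,\infty)$. Each likelihood factor is estimated from $N$ importance samples. The importance density is $\mathrm{Beta}(1+\alpha_0,\theta(1+\epsilon))$ for a success and $\mathrm{Beta}(\alpha_0(1+\epsilon),1+\theta)$ for a failure. We use a Normal random walk, started from the prior with a fresh likelihood estimate.

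**Proposition 2.** For $0<\epsilon<1$ and any fixed $N\ge1$, Assumptions 2(b) and 3 hold with $b=1+1/\epsilon$ and $F(x)\asymp x^{-b}(\log x)^{n_y-1}$.

The proof is in Appendix A.8. In the setting of (4), lag one therefore attains serial efficiency if and only if $\epsilon<1/2$, whatever the value of $N$.

The noisy experiments of MDDJ use $n_y=100$ and $\epsilon\in\{1/8,1/4,1/2\}$. The first two values give efficient estimators. The third lies on the boundary, where the inefficiency diverges like $(\log m)^{99}$. This is a limit statement, and is not a prediction for the run lengths in those experiments.

## 4 Conclusion

For bounded test functions at lag one, $2/3$ is the smallest drift exponent that guarantees serial efficiency under Assumption 1. For the pseudo-marginal samplers studied here, the single ratio $m^3F(m)/L$ governs both the loss of efficiency and the failure of confidence intervals. Since the expected cost is $m+O(1)$ uniformly over $L\le m$, these results support the use of long lags.

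The lower bounds concern the estimator $H$ with co-adapted couplings. They do not exclude better behaviour from anticipating couplings or other debiasing constructions.

## A Appendix

### A.1 Consequences of the drift condition

Let Assumption 1 hold. Put $U(x,y)=\{V(x)+V(y)\}^{1/\kappa}$, $U_t=U(X_t,Y_t)$ and $S_a=\sum_{t<\tau}U_t^a$, so that $S_0=\tau$. The first lemma combines the bivariate drift argument of MDDJ with the use of powers of a drift function, due to Jarner and Roberts (2002).

**Lemma 1.** If $0\le a\le\kappa-1$ and $0<u\le\kappa/(1+a)$, then $\mathbb E_{x,y}[S_a^u]\le KU(x,y)^{(1+a)u}$.

*Proof.* Add the two marginal drift inequalities. Outside $C\times C$ at most one indicator is non-zero, and the strict inequality in Assumption 1 absorbs it. Hence

$$
\bar PU^\kappa\le U^\kappa-cU^{\kappa-1}+2K_V\mathbf 1_{C\times C}.
$$

For $1\le\gamma\le\kappa$, Jensen's inequality and the tangent bound for $x\mapsto x^{\gamma/\kappa}$ give $\bar PU^\gamma\le U^\gamma-cU^{\gamma-1}+2K_V\mathbf 1_{C\times C}$. The meeting condition gives

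$$
\epsilon_0\,\mathbb E_{x,y}\sum_{t<\tau}\mathbf 1_{C\times C}(X_t,Y_t)\le\sum_t\mathbb P_{x,y}(t<\tau\le t+n_0)\le n_0 .
$$

Sum the drift inequality up to $\tau\wedge n$ and let $n\to\infty$ to obtain

$$
\mathbb E_{x,y}\sum_{t<\tau}U_t^{\gamma-1}\le KU(x,y)^\gamma. \tag{5}
$$

This proves the case $u=1$, and Jensen's inequality gives $u<1$. For $u>1$, convexity gives

$$
S_a^u\le u\sum_{t<\tau}U_t^a\Big(\sum_{t\le i<\tau}U_i^a\Big)^{u-1}.
$$

By the Markov property and the claim for $u-1$, the expectation is at most $K\,\mathbb E_{x,y}\sum_{t<\tau}U_t^{(1+a)u-1}$. Apply (5) and use induction on $\lceil u\rceil$. ∎

Thus $\tau$ is finite from every pair of states, and $P^n(x,\cdot)\to\pi$ in total variation. The marginal drift gives $c_V\sum_{t<n}P^tV^\alpha\le V+nK_V$. Truncating $V^\alpha$, dividing by $n$ and taking limits shows that $\pi(V^\alpha)<\infty$. Since $\pi_0P^t\le K_0\pi$ and $PV\le V+K_V$,

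$$
\mathbb E[U_0^{\kappa-1}]\le K,\qquad\mathbb E[U_0^\kappa]\le KL. \tag{6}
$$

For $\kappa\ge2$, Lemma 1 then gives

$$
\mathbb E[\tau]\le K,\qquad\mathbb E[\tau^\kappa]\le KL. \tag{7}
$$

**Lemma 2.** Let $h$ be as in Theorem 1. Then $G=\sum_{t\ge0}|P^t\bar h|$ is finite everywhere, and $\pi\{(1+|\bar h|)G\}<\infty$. For deterministic $u_t$, the stationary chain satisfies

$$
\mathbb E_\pi\Big[\Big(\sum_{t<n}u_t\bar h(Z_t)\Big)^2\Big]\le Kn\sup_tu_t^2. \tag{8}
$$

As $M\to\infty$, with any choice of $k$, the variables $D_m=\sqrt M\{\mathrm{MCMC}-\pi(h)\}$ converge in law to $\mathcal N(0,\sigma^2)$, and their squares are uniformly integrable.

*Proof.* We have $1+2a\le\kappa-1$. By Lemma 1,

$$
G(x)\le K\int\pi(dy)\,\mathbb E_{x,y}[S_a]\le KV(x)^{(1+a)/\kappa}.
$$

Hence $(1+|\bar h|)G\le KV^\alpha$. The stationary autocovariances are therefore absolutely summable, which gives (8).

Dedecker and Rio (2000) prove the central limit theorem for a centred, square-integrable, stationary ergodic sequence $(\eta_t)$ whenever $\sum_t\eta_0\mathbb E[\eta_t\mid\mathcal G_0]$ converges in $L^1$, where $\mathcal G_0$ is the past at time zero. This applies to the stationary chain because $\pi(|\bar h|G)<\infty$. The second moments of the normalized sums also converge to $\sigma^2$, so their squares are uniformly integrable.

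The law of $(Z_k,\dots,Z_m)$ is at most $K_0$ times the stationary law, which preserves uniform integrability. By (8), deleting the first $\lfloor\sqrt M\rfloor$ terms changes $D_m$ by $o(1)$ in $L^2$. The law of the remaining path is within $o(1)$ of the stationary law in total variation. ∎

### A.2 Proof of Theorem 1

Since $\mathbb E[S_a]<\infty$, Fubini's theorem and Lemma 2 give

$$
\mathbb E[\mathrm{BC}]=\frac1M\sum_{l=k}^m\sum_{j\ge0}\{\pi_0P^{l+(j+1)L}h-\pi_0P^{l+jL}h\}=\pi(h)-\mathbb E[\mathrm{MCMC}].
$$

The variance is finite by Lemma 1, because $2(1+a)\le\kappa$. By (7), the expected cost is finite, and equals $m+O(1)$ for $L\le m$.

If $s>3$, increase $a$ until $s=3$. We may thus assume $2\le s\le3$. By (1),

$$
\mathrm{BC}^2\le KS_a^2\left\{\frac1{m^2}+\frac{\min(\tau,m)^2}{L^2m^2}\right\}. \tag{9}
$$

Since $2(1+a)+(s-2)=\kappa$, Hölder's inequality, Lemma 1 and (6) give $\mathbb E[S_a^2\tau^{s-2}]\le KL$. Since $2(1+a)=(3-s)\kappa+(s-2)(\kappa-1)$, they also give

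$$
\mathbb E[S_a^2]\le K\,\mathbb E[U_0^{2(1+a)}]\le KL^{3-s}.
$$

Insert these bounds and $\min(\tau,m)^2\le\tau^{s-2}m^{4-s}$ into (9). As $L\le m$,

$$
\mathbb E[\mathrm{BC}^2]\le K\left(\frac{L^{3-s}}{m^2}+\frac{m^{2-s}}L\right)\le K\frac{m^{2-s}}L .
$$

By Lemma 2, the efficiency claim follows once $m\,\mathbb E[\mathrm{BC}^2]\to0$. This is immediate if $Lm^{s-3}\to\infty$. By passing to subsequences, it remains to treat $s=3$ with $L$ fixed. The law of $(S_a,\tau)$ is then independent of $k$ and $m$. By (9), $m\,\mathrm{BC}^2$ tends to zero almost surely and is bounded by the integrable variable $KS_a^2\tau$. Dominated convergence finishes the proof. ∎

### A.3 The pseudo-marginal kernel and the proof of Proposition 1

From now on Assumptions 2 and 3 hold. Write $P(z,\cdot)=\{1-r(z)\}\delta_z+J(z,\cdot)$, where $J$ describes accepted moves and $r$ is the acceptance probability. The acceptance rule gives

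$$
J(z,\{w'>x\})\le KF(x),\qquad J(z,\cdot)\le\frac{\sup q}{p(\theta)w}\,\pi. \tag{10}
$$

We also have

$$
r(\theta,w)\ge\frac c{w\vee1},\qquad w\,r(\theta,w)\uparrow\frac{\tilde p(\theta)}{p(\theta)}\quad(w\to\infty). \tag{11}
$$

The limit follows by monotone convergence from

$$
wr(\theta,w)=\int_\Theta q(\theta'-\theta)\,\mathbb E_{\theta'}\min\{w,p(\theta')W/p(\theta)\}\,d\theta'.
$$

For the lower bound, let $r_0(\theta)$ be the acceptance probability of the noiseless algorithm. Then $r(\theta,w)\ge r_0(\theta)\inf_{\theta'}\mathbb E_{\theta'}[W\wedge1]/(w\vee1)$. By Cauchy–Schwarz, $\mathbb E[W\wedge1]\ge1/(1+\mathbb E[W^2])\ge c$. The function $r_0$ is bounded below on bounded subsets of $\Theta$. In case (a) it also has a positive lower limit at infinity (Jarner and Hansen, 2000, Theorems 4.1 and 4.3).

Potter's bounds (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6) give

$$
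F(x/y)\le Ky^{b+1}F(x),\qquad F(xy)\le Ky^{-b'}F(x),
$$

for $x,y\ge1$ and any fixed $b'<b$. Let $\mathcal E$ be a standard exponential variable. By (11), $(1-r)^n\le\mathbb P(w\vee1>cn/\mathcal E)$. Hence, for any sub-probability measure $\nu$ and any $\gamma\ge1$,

$$
\nu(w>x)\le\gamma F(x)\ \text{ for all }x\quad\Longrightarrow\quad\nu\{(1-r)^n\}\le\gamma\,\mathbb E[F(cn/\mathcal E)]\le K\gamma F(n). \tag{12}
$$

Finally, splitting according to the last accepted move gives

$$
\pi_0P^L(dz)=\{1-r(z)\}^L\pi_0(dz)+\sum_{t<L}\{1-r(z)\}^{L-1-t}\,\pi_0P^tJ(dz). \tag{13}
$$

*Proof of Proposition 1.* In case (b), take $V=(w\vee1)^\kappa$ and $\zeta=1$. By (10) and (11), $PV=V-rV+JV\le V-cV^\alpha+K$. The first two conditions of Assumption 1 then hold with $C=\{V\le u\}$, for $u$ large.

In case (a), we use Theorem 38 of Andrieu and Vihola (2015), also recorded in Proposition 2 of MDDJ. It applies under Assumption 2(a) when a moment of $W$ of order greater than $\kappa$ is bounded uniformly in $\theta$. For all sufficiently small $\chi>0$, it shows that

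$$
V=\{\sup p/p(\theta)\}^\chi\max(w^{-2\chi},w^\kappa)
$$

satisfies $PV\le V-c_VV^\alpha+K_V\mathbf 1_{C_0}$ for a compact set $C_0\subset\mathbb R^d\times(0,\infty)$. Again take $C=\{V\le u\}$ with $u$ large, and put $\zeta=\{\sup p/p(\theta)\}^\chi\max(w^{-2\chi},1)$.

Choose $j\ge16$ with $\kappa j/(j-1)<b$, and take $\chi\le1/(2j)$. Since $\int p^{1/2}<\infty$, we have $\pi(\zeta^j)<\infty$. Hölder's inequality then gives $\pi_0(V)<\infty$. In case (b) this last bound is immediate.

In both cases $\theta$ and $w$ are bounded on $C$. Fix a bounded set $\Theta'\subset\Theta$ of positive measure. From states in $C$ with parameters $\theta$ and $\tilde\theta$, the probability of meeting in one step is at least

$$
\int_{\Theta'}\min\{q(\theta'-\theta),q(\theta'-\tilde\theta)\}\,\mathbb E_{\theta'}[\min(1,cW)]\,d\theta',
$$

which is bounded below by a positive constant. ∎

### A.4 Proof of Theorem 2

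Define the first holding time of $X$, and its contribution to the correction, by

$$
T=\inf\{t\ge1:X_t\ne X_0\},\qquad B^*=\bar h(X_0)\sum_{t<T}v_t .
$$

Proposition 1, with $\kappa\in(2+2a,b)$, makes Lemma 2 available. The conclusions of that lemma involve only the marginal chain.

**Lemma 3.** Let $L\le M$ and $n\ge1$. For every admissible coupling and for $w\ge1$,

$$
\mathbb E\Big[\big|\mathbb E[\mathrm{BC}\mid\mathcal F_n]-B^*\big|\,\mathbf 1\{T\le n\}\ \Big|\ X_0=(\theta,w)\Big]\le\frac{K\sqrt n}{L\,p(\theta)},
$$

where $K$ depends on neither $n$ nor the coupling.

*Proof.* For a path $x$ and $j\le n$, set

$$
\Sigma_j(x)=\sum_{j\le t<n}v_t\bar h(x_t)+\sum_{t\ge n}v_tP^{t-n}\bar h(x_n).
$$

Admissibility allows conditional expectations to be taken term by term. On $\{T\le n\}$ this gives

$$
\mathbb E[\mathrm{BC}\mid\mathcal F_n]=B^*+\Sigma_T(X)-\Sigma_0(Y).
$$

By (1), $v_t\le2/L$. Suppose that $(x_t)_{t\ge j}$ is a $P$-chain whose law at time $j$ is at most $\gamma\pi$. Then (8) and $\pi(G)<\infty$ give $\mathbb E|\Sigma_j(x)|\le K\gamma\sqrt n/L$.

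Given $X_0$, the chain $Y$ starts from $\pi_0\le K_0\pi$. Given $X_0=z$ and $T=j$, the chain $(X_t)_{t\ge j}$ starts from $J(z,\cdot)/r(z)$. By (10) and (11), this law is at most $K\pi/p(\theta)$. As $p$ is bounded, the result follows. ∎

*Proof of Theorem 2.* Choose a bounded set $\Theta_0\subset\Theta$ of positive measure and $c_0>0$ such that $|\bar h|\ge c_0m^a$ on $A_m=\Theta_0\times(m,2m]$ for all large $m$. By (11), $c/m\le r\le K/m$ on $A_m$. Let $A=\{X_0\in A_m\}$.

We first bound $\mathbb P(A)$ from below. Since $\pi_0P^t\le K_0\pi$, some fixed set $\{|\theta|\le u,\ w\le u\}$ has probability at least $1/2$ under every $\pi_0P^t$. From this set, proposals in $A_m$ are always accepted when $m$ is large. By Assumption 3 and Fatou's lemma,

$$
\pi_0P^tJ(A_m)\ge c\int_{\Theta_0}g_\theta((m,2m])\,d\theta\ge cF(m).
$$

As $L\le m+1$, we have $(1-r)^L\ge c$ on $A_m$. Thus (13) gives

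$$
\mathbb P(A)\ge cLF(m). \tag{14}
$$

Next we show that the residual holding time cannot be predicted at time $m$. Put $n=5m$ and $\delta=c_0m^{1+a}/(4L)$. The variable $\xi'=\mathrm{MCMC}+\xi-\mathbb E[H+\xi]$ is $\mathcal F_m$-measurable.

We have $\mathbb P(T>m\mid A)\ge c$. On $A\cap\{T>m\}$ and given $\mathcal F_m$, the variable $T-m$ is geometric with parameter $r(X_0)$. Each of the ranges $m<T\le2m$ and $4m<T\le5m$ therefore has conditional probability at least $c$.

Any value of $B^*$ from the first range differs from any value from the second by at least

$$
c_0m^a\sum_{2m\le t<4m}v_t\ge c_0m^a\lfloor2m/L\rfloor\ge4\delta .
$$

So, given $\mathcal F_m$, the inequality $|\xi'+B^*|\ge2\delta$ holds throughout at least one of the two ranges. Consequently

$$
\mathbb P(|\xi'+B^*|\ge2\delta,\ T\le n\mid A)\ge c .
$$

Lemma 3 and Markov's inequality give

$$
\mathbb P\big(|\mathbb E[\mathrm{BC}\mid\mathcal F_n]-B^*|>\delta,\ T\le n\mid A\big)\le Km^{-1/2}.
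$$

For large $m$, conditional Jensen's inequality now yields

$$
\mathbb V[H+\xi]\ge\mathbb E\big[(\xi'+\mathbb E[\mathrm{BC}\mid\mathcal F_n])^2\big]\ge c\,\delta^2\,\mathbb P(A). \tag{15}
$$

Combine this with (14). ∎

**Remark 1.** The only property of $\pi_0$ used for (15) is $\pi_0\le K_0\pi$. If $\pi_0=\pi$, then $\mathbb P(A)\ge cmF(m)$. For bounded $h$ at lag one, this gives $\mathrm{IF}[H]\ge cm^4F(m)$. Hence, for $3<b<4$, starting from independent exact draws from $\pi$ makes the inefficiency diverge, although initial distributions satisfying Assumption 3 attain serial efficiency.

### A.5 Holding times and meeting times

Given $X_0$, each $Y_t$ has an atomless law, so $T\le\tau$ almost surely. By (10) and a union bound, the weight of $X_0$ exceeds $x$ with probability at most $KLF(x)$. Then (12) gives

$$
\mathbb P(T>n)\le KLF(n). \tag{16}
$$

**Lemma 4.** The measure $\mu$ is finite. If $f$ is a bounded function of $\theta$, $L\to\infty$ and $L/n\to0$, then

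$$
\mathbb E[f(X_0);T>n]=LF(n)\{\mu(f)+o(1)\}.
$$

*Proof.* Integrate $f(1-r)^n$ against (13). By (10) and (12), the first term is $O(F(n))$. Replacing each $\pi_0P^t$ by $\pi$ in the sum costs at most

$$
KF(n)\sum_{t<L}\|\pi_0P^t-\pi\|_{\mathrm{TV}}=o(LF(n)).
$$

Invariance gives $\pi J(dz)=r(z)\pi(dz)$. Therefore

$$
\mathbb E[f(X_0);T>n]=\sum_{j=n}^{n+L-1}\pi\{fr(1-r)^j\}+o(LF(n)).
$$

As $F(j)\sim F(n)$ uniformly over this sum, it suffices to prove that $\pi\{fr(1-r)^j\}/F(j)\to\mu(f)$. The numerator equals $\int f(\theta)p(\theta)e_j(\theta)\,d\theta$, where

$$
e_j(\theta)=\mathbb E_\theta\big[Wr(\theta,W)\{1-r(\theta,W)\}^j\big].
$$

Fix $\theta$ and $\eta\in(0,1)$, and put $\rho=p(\theta)/\tilde p(\theta)$. By (11), for all $w$ above some $w_0$ and all $j$,

$$
(1-\eta)\rho^{-1}e^{-(1+\eta)j/(\rho w)}\le wr(1-r)^j\le\rho^{-1}e^{-(1-\eta)j/(\rho w)}.
$$

For $w\le w_0$, all three expressions are exponentially small in $j$. As in Breiman (1965), dominated convergence gives

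$$
\mathbb E_\theta[e^{-x/W}]=\mathbb P_\theta(W>x/\mathcal E)\sim\Gamma(b+1)\ell(\theta)F(x).
$$

Letting $j\to\infty$ and then $\eta\to0$, we obtain $e_j(\theta)/F(j)\to\Gamma(b+1)\ell(\theta)\rho^{b-1}$.

Finally, (11) and (12) give $p(\theta)e_j(\theta)/F(j)\le K\tilde p(\theta)$. Since $\tilde p$ is integrable, both claims follow by dominated convergence. ∎

The next lemma shows that, for a large lag, a long meeting time is almost always caused by a long first holding time.

**Lemma 5.** Under the standard coupling, for all $n,L\ge1$,

$$
\mathbb P(\tau>3n,\ T\le2n)\le K\{F(n)+Ln^{-b-1/16}\}.
$$

Consequently $\mathbb P(\tau>n)\le KLF(n)$.

*Proof.* Apply Proposition 1 with $\max(2,b-1/16)<\kappa<b$. By (7), $\mathbb P(\tau>n)\le KLn^{-\kappa}$. We cover the event in the statement by three cases, according to the two states at time $2n$.

*Case 1: one state has $\zeta>n^{\kappa/8}$.* Both marginal laws are at most $K_0\pi$, so the probability is at most $Kn^{-2\kappa}$.

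*Case 2: both states have $\zeta\le n^{\kappa/8}$ and $w\le n^{3/4}$.* Then $U_{2n}\le2n^{7/8}$. By Lemma 1, the conditional probability of remaining apart for $n$ more steps is at most $Kn^{-1/8}$. The contribution is at most $KLn^{-\kappa-1/8}$.

*Case 3: one state has $w>n^{3/4}$.* Let $j\le2n$ be the last time at which that chain moved, with $j=0$ if it never did.

- If $j=0$, the chain is $Y$, because $T\le2n$. By (12), the probability is at most $KF(n)$.
- If $1\le j\le n$, then $\tau\ge j$, and the chain moves at time $j$ and then holds for $n$ steps. Conditioning on $\mathcal F_{j-1}$ and using (10), (12) and (7), the total probability is at most $KF(n)\sum_j\mathbb P(\tau\ge j)\le KF(n)$.
- If $j>n$, then $\tau>n$, and a weight above $n^{3/4}$ is accepted during the next $n$ steps. The probability is at most $KLn^{-\kappa}\,nF(n^{3/4})\le KLn^{-\kappa-1/2}$.

Adding these bounds proves the first claim. The second follows from (16), regular variation, and $n^{-b-1/16}=o(F(n))$. ∎

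### A.6 Proof of Theorem 3

Put $\beta=LF(m)$, $\hat B=(L/m)\mathrm{BC}$ and $\hat B^*=(L/m)B^*$. For large $m$ we have $L\le M$, and so

$$
|\hat B|\le K(\tau/m)\mathbf 1\{\tau>k\},\qquad|\hat B^*|\le K(T/m)\mathbf 1\{T>k\}.
$$

Fix $u\in(2,b)$. By (16), Lemma 5 and Potter's bounds, for $1\le j\le u$,

$$
\mathbb E|\hat B^*|^j\le K\beta,\qquad\text{and, under the standard coupling,}\qquad\mathbb E|\hat B|^j\le K\beta. \tag{17}
$$

In Steps 1–3 we assume that $L\to\infty$.

*Step 1: the moments of $\hat B^*$.* By (1) and (3), $Lv_t=\psi'(t/m)+o(1)$ uniformly in $t$. Hence

$$
|\hat B^*-\bar h(X_0)\psi(T/m)|\le o(1)\,(T/m)\,\mathbf 1\{T>\lambda m/2\},
$$

with a deterministic $o(1)$. By (16), this error changes the first two moments by $o(\beta)$. For $j=1,2$,

$$
\beta^{-1}\mathbb E[\bar h(X_0)^j\psi(T/m)^j]=\int_\lambda^\infty(\psi^j)'(x)\,\beta^{-1}\mathbb E[\bar h(X_0)^j;T>xm]\,dx .
$$

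By Lemma 4, the integrand converges to $(\psi^j)'(x)x^{-b}\mu(\bar h^j)$. By (16), its absolute value is at most $Kx^{j-1-u}$. Dominated convergence and integration by parts give

$$
\beta^{-1}\mathbb E[(\hat B^*)^j]\to I_j\mu(\bar h^j). \tag{18}
$$

*Step 2: approximation under any admissible coupling.* Fix an integer $N\ge1$ and $\eta>0$, and put $\hat B_N=\mathbb E[\hat B\mid\mathcal F_{Nm}]$. We claim that

$$
\mathbb P(k/2<T\le Nm,\ |\hat B_N-\hat B^*|>\eta)=o(\beta). \tag{19}
$$

Condition on $X_0=(\theta,w)$. By (11), states with $w<1$ contribute at most $Ke^{-ck}$. For $w\ge1$, Lemma 3 bounds the conditional probability by

$$
\min\{(1-r)^{\lfloor k/2\rfloor},f_m(\theta)^2\}\le(1-r)^{\lfloor k/4\rfloor}f_m(\theta),\qquad f_m(\theta)^2=\min\left\{1,\frac{K\sqrt N}{\eta\,p(\theta)\sqrt m}\right\}.
$$

The functions $f_m$ decrease to zero. For any fixed $m_1$, Lemma 4 shows that the left side of (19), divided by $\beta$, has upper limit at most $K\mu(f_{m_1})$. Letting $m_1\to\infty$ proves the claim.

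*Step 3: the standard coupling.* We have $\hat B=\hat B_N$ on $\{\tau\le Nm\}$, and $\hat B=\hat B^*=0$ on $\{\tau\le k\}$. Thus $\{|\hat B-\hat B^*|>\eta\}$ is covered by the event in (19), the event $\{\tau>Nm\}$ and the event $\{\tau>k,\ T\le k/2\}$.

By Lemma 5, the second event has probability at most $KN^{-2}\beta$. The third has probability $o(\beta)$, by Lemma 5 with $n=\lfloor k/3\rfloor$ and because $L\to\infty$. As $N$ is arbitrary, $\mathbb P(|\hat B-\hat B^*|>\eta)=o(\beta)$.

For $j=1,2$, Hölder's inequality and (17) give

$$
\mathbb E|\hat B-\hat B^*|^j\le\eta^j\,\mathbb P(\tau>k)+K\beta^{j/u}\,\mathbb P(|\hat B-\hat B^*|>\eta)^{1-j/u}\le\{K\eta^j+o(1)\}\beta .
$$

Let $\eta\to0$ and use (18) to obtain

$$
\mathbb E[\mathrm{BC}^j]=(m/L)^j\,LF(m)\{I_j\mu(\bar h^j)+o(1)\}. \tag{20}
$$

*Proof of (i).* The bias equals $-\mathbb E[\mathrm{BC}]$ and does not depend on $L$. Apply (20) with $j=1$ and $L=\lfloor\sqrt m\rfloor$.

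*Proof of (ii).* Put $\Lambda_m=\beta^{-1}\mathbb E[\hat B^2]$. It is bounded above by (17), and below by Theorem 2 with $\xi=-\mathrm{MCMC}$. When $L\to\infty$, its limit is given by (20).

Next, $\sigma^2>0$. Indeed, $P$ is reversible, so $\sigma^2$ is the integral of $(1+x)/(1-x)$ against the spectral measure of $\bar h$. It could vanish only if $P\bar h=-\bar h$, which Lemma 2 excludes.

Since $\mathbb P(\tau>k)\to0$ and the variables $D_m^2$ are uniformly integrable,

$$
|\mathbb E[\{\mathrm{MCMC}-\pi(h)\}\mathrm{BC}]|\le\big\{M^{-1}\mathbb E[D_m^2;\tau>k]\;\mathbb E[\mathrm{BC}^2]\big\}^{1/2}=o\big(M^{-1}+\mathbb E[\mathrm{BC}^2]\big).
$$

Together with $\mathbb E[D_m^2]\to\sigma^2$, this proves (ii).

*Proof of (iii).* Let $\Omega=\{k/2<T\le Nm,\ |\hat B_N-\hat B^*|\le\eta\}$. As $h$ is bounded and $L=o(m)$, we have $(L/m)|\mathrm{MCMC}-\pi(h)|\le\eta$ for large $m$. Conditioning on $\mathcal F_{Nm}$ gives

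$$
(L/m)^2\,\mathbb V[H]\ge\mathbb E\big[(\hat B^*)^2-4\eta|\hat B^*|;\ \Omega\big].
$$

By (16) and (19), $\mathbb P(\{T>k\}\setminus\Omega)\le\{KN^{-2}+o(1)\}\beta$. Hölder's inequality, (17) and (18) now yield

$$
\liminf\beta^{-1}(L/m)^2\,\mathbb V[H]\ge I_2\mu(\bar h^2)-K\eta-KN^{-2(1-2/u)}.
$$

Let $\eta\to0$ and $N\to\infty$. ∎

### A.7 Proof of Theorem 4

We use a standard fact about triangular arrays with independent, identically distributed, centred entries in each row. Under Lindeberg's condition, the standardized sum is asymptotically standard Normal, and the ratio of the sample variance to the true variance tends to one in probability.

By Lemma 2, this applies to $R$ copies of $\mathrm{MCMC}-\mathbb E[\mathrm{MCMC}]$ for any $R\to\infty$. Their variance is asymptotic to $\sigma^2/M$.

*The case $R/R_-\to0$.* By (17), $\mathbb E|\mathrm{BC}|\le KmF(m)$. Therefore

$$
\mathbb E\sum_{i=1}^R|\mathrm{BC}^{(i)}|+R\,|\mathbb E[\mathrm{MCMC}]-\pi(h)|\le KRmF(m)=o\big(\sqrt{R/m}\big).
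$$

Adding the corrections changes the sum of the observations by at most $\sum_i|\mathrm{BC}^{(i)}|$. The same bound holds for the change in $\sqrt{R-1}$ times their sample standard deviation. Both changes, and the change of centring, are negligible on the scale $\sqrt{R/m}$. Hence $\sqrt R\{\bar H-\pi(h)\}/\hat\sigma$ is asymptotically standard Normal.

*The case $R/R_+\to\infty$.* Here $R\beta\to\infty$. Write $H-\pi(h)$ as the sum of the centred serial average and the centred correction. By Theorem 3, $\mathbb V[H]\ge c\{m^{-1}+(m/L)^2\beta\}$.

The first summand satisfies Lindeberg's condition relative to $\mathbb V[H]$, by uniform integrability. So does the second, because (17) gives

$$
\frac{\mathbb E|\mathrm{BC}-\mathbb E[\mathrm{BC}]|^u}{R^{u/2-1}\,\mathbb V[H]^{u/2}}\le K(R\beta)^{1-u/2}\to0 .
$$

The condition passes to their sum through the inequality

$$
(x+y)^2\mathbf 1\{|x+y|>2t\}\le4x^2\mathbf 1\{|x|>t\}+4y^2\mathbf 1\{|y|>t\}.
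$$

This proves (i).

*The intermediate range.* By Lemma 5, the probability that some replicate has $\tau>k$ is at most $KR/R_+\to0$. Outside this event all corrections vanish, and

$$
\frac{\sqrt R\{\bar H-\pi(h)\}}{\hat\sigma}=O_{\mathbb P}(1)+\{1+o_{\mathbb P}(1)\}\frac{\sqrt{RM}}\sigma\{\mathbb E[\mathrm{MCMC}]-\pi(h)\}.
$$

By Theorem 3(i) and $\mu(\bar h)\ne0$, the last term has absolute value of order $(R/R_-)^{1/2}\to\infty$. This proves (ii). ∎

### A.8 Proof of Proposition 2

The posterior density is continuous and positive on a compact interval, so Assumption 2(b) holds. Divide an importance weight by the corresponding likelihood factor.

- For a success, the result is $c_1(\theta)B^{-\epsilon\theta}$, with $B\sim\mathrm{Beta}(\theta(1+\epsilon),1+\alpha_0)$.
- For a failure, it is $c_0(\theta)B^{-\epsilon\alpha_0}$, with $B\sim\mathrm{Beta}(\alpha_0(1+\epsilon),1+\theta)$.

The functions $c_0$ and $c_1$ are continuous and positive. The weights are therefore uniformly bounded below, which gives $\pi_0\le K_0\pi$.

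Integrating the Beta density near zero shows that each normalized weight has a tail asymptotic to a positive multiple of $x^{-b}$, where $b=1+1/\epsilon$. The tail is also at most $Kx^{-b}$, uniformly in $\theta$. Both properties pass to an average of $N$ copies. The first does so because tails of independent regularly varying summands add asymptotically, and the second by a union bound.

Let $F$ be the survival function of a product of $n_y$ independent Pareto variables on $[1,\infty)$ with index $b$. The logarithm of this product has a Gamma distribution, so

$$
F(x)=x^{-b}\sum_{i<n_y}\frac{(b\log x)^i}{i!},\qquad x\ge1 .
$$

Each factor of $W$ is stochastically dominated by a fixed multiple of such a Pareto variable. Hence $\sup_\theta g_\theta(w>x)\le KF(x)$, and the same bound holds under $\pi_0$.

It remains to show that $\ell(\theta)$ exists and is positive. Let $W_1$ and $W_2$ be independent and positive, with tails asymptotic to $\ell_1x^{-b}(\log x)^{j-1}$ and $\ell_2x^{-b}$ respectively. For fixed $u$, the events $\{W_2\le u\}$ and $\{W_2>x/u\}$ contribute $O(x^{-b}(\log x)^{j-1})$ to $\mathbb P(W_1W_2>x)$. Up to a factor that tends to one as $u\to\infty$, the remaining contribution is

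$$
\ell_1x^{-b}\,\mathbb E\big[W_2^b\{\log(x/W_2)\}^{j-1};\ u<W_2\le x/u\big].
$$

For $y>0$ we have $\mathbb E[W_2^b;W_2\le x^y]\sim b\ell_2\,y\log x$. The last display is therefore asymptotic to

$$
b\ell_1\ell_2\,x^{-b}(\log x)^j\int_0^1(1-y)^{j-1}dy=\frac{b\ell_1\ell_2}{j}\,x^{-b}(\log x)^j .
$$

Induction over the $n_y$ factors shows that $g_\theta(w>x)/F(x)$ has a positive limit. ∎
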